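\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\D{\mathbb{D}}
\def\E{\mathbb{E}}
\def\M{\mathbb{M}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\Lip{\mathrm{Lip}}
\def\dist{\mathrm{dist}}
\def\one{\mathbf{1}}

\begin{document}
\title[Martingale transport with finitely many trades]{Martingale Optimal Transport in the Skorokhod Space with Finitely Many Trades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust hedging on the Skorokhod space is studied for an investor who may trade at most $N$ times, or who pays a fee $c$ for each trade. For bounded $1$-Lipschitz options, the first restriction is shown to raise the martingale optimal transport price by at most $(2+o(1))\sigma/\sqrt N$, where $\sigma^2$ is the variance of the terminal law. This holds in every dimension and the constant $2$ is optimal. For one asset, the laws that allow the order $N^{-1/2}$ are characterised by an integral test on call prices. The worst effect of a fee is proved to be asymptotic to $\kappa c^{1/3}$, where $\kappa$ is the value of a Skorokhod embedding game.
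\end{abstract}
\maketitle

\section{Introduction}

Robust hedging values an exotic option by the cheapest portfolio that dominates it along every trajectory. For $d$ stocks with c\`adl\`ag prices, Dolinsky and Soner \cite{DS} identified this value with a martingale optimal transport problem. Their investor buys an option $g(S_T)$, priced by a given measure $\mu$, and trades the stocks with a strategy $\gamma$ of bounded variation. Let $V(G)$ be the infimum of $\int g\,d\mu$ subject to
\begin{equation}\label{e.super}
g(S_T)+\int_0^T\gamma_u(S)\,dS_u\ge G(S),\qquad\forall\ S\in\D .
\end{equation}
If $G$ is bounded and uniformly continuous in the Skorokhod metric, then
\begin{equation}\label{e.dual}
V(G)=\sup_{\Q\in\M_\mu}\E_\Q[G],
\end{equation}
where $\M_\mu$ is the set of martingale measures with terminal law $\mu$.

The hedges constructed in \cite{DS} are piecewise constant, but the number of their trades is unbounded. In this paper we ask what remains of \eqref{e.dual} when trades are counted. Let $V_N(G)$ be the price for an investor who may rebalance at most $N$ times, and $V^c(G)$ the price for one who pays $c$ at each rebalancing. \emph{How far can these prices be from $V(G)$?}

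Neither problem is convex, and a path may oscillate as often as it likes. Indeed, Bank and Dolinsky \cite{BD} showed that in models with conditional full support and no static options, any positive fee makes buy-and-hold optimal for convex vanilla claims. With static options the situation is quite different. Let $\cE_N$ and $\cE^c$ be the suprema of $V_N(G)-V(G)$ and $V^c(G)-V(G)$ over all $1$-Lipschitz options with values in $[0,1]$. We prove that
\begin{equation}\label{e.two}
\limsup_{N\to\infty}\sqrt N\,\cE_N\le2\sigma ,
\end{equation}
where $\sigma^2$ is the variance of $\mu$. The number of stocks enters only through $\sigma$. The constant $2$ cannot be lowered, even if the option is not allowed to depend on $N$.

A finite variance is not needed for this order of convergence. For one stock with call prices $C(y)$, we show that
$$
\cE_N=O(N^{-1/2})\quad\Longleftrightarrow\quad\int_1^\infty C(y)^{2/3}\,\frac{dy}{y}<\infty .
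$$
This condition lies strictly between $L\log L$ and the existence of a power option, which is assumed in the last section of \cite{DS}. Finally, for one stock and every $\mu$ with finite variance, we obtain the exact asymptotics
$$
\lim_{c\downarrow0}c^{-1/3}\cE^c=\sup_\tau\ \inf_r\ \E\Big[r_\tau+\int_0^\tau\frac{dt}{r_t^2}\Big].
$$
Here $\tau$ stops a Brownian motion at a law below $\mu$ in convex order, and $r$ is an adapted non-decreasing process, the rescaled radius of the no-trade region.

Our upper bounds apply a frictionless hedge to a discretization of the path. The jump times of the discrete path are shifted so that they are known one step ahead, an idea taken from \cite{DS}. Each large move is charged to a convex option, in the manner of the pathwise inequalities of \cite{ABPST}, and the proceeds pay for a wider no-trade region. The asymptotics for fees also need a min-max argument of the type used in \cite{BHP}.

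The main difficulty is in the lower bounds, where linear duality is not available. There we construct a price path against a given strategy. The path probes the no-trade region with round trips that earn the investor nothing. If the region is wide, these round trips raise the payoff. If it is narrow, a martingale step forces a trade. Martingale steps between the boundaries of a no-trade region also appear in the binomial duality of \cite[Lemma 4.1]{BD}.

The subject goes back to Hobson \cite{H}. Continuous time dualities for other payoffs and path spaces are proved in \cite{CKPS,DS0,GTT,HO}, and proportional costs are treated in \cite{DS1}. These works do not restrict the number of trades. Optimal rebalancing times within a fixed probabilistic model are studied in \cite{F,GL}, where a small random hedging error is tolerated. To our knowledge, no rate in the number of trades or in the fee was known for \eqref{e.super}.

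The paper is organised as follows. Section \ref{s.main} states the results. Sections \ref{s.upper} and \ref{s.lower} prove the upper and the lower bounds. Section \ref{s.fee} treats small fees, and Section \ref{s.ext} discusses extensions.
\vspace{6pt}

\noindent{\bf Notation.}
\begin{itemize}
\item $\R_+=(0,\infty)$, $\one=(1,\ldots,1)$, and $|\cdot|$ is the Euclidean norm.
\item $\chi_A$ is the indicator of $A$, and $\preceq$ is the convex order.
\item $\D$ is the set of c\`adl\`ag paths $S:[0,T]\to\R_+^d$ that start at $\one$ and are continuous at $T$.
\item $\dist(S,\tilde S)=\inf_\lambda\sup_t\big(|S_t-\tilde S_{\lambda(t)}|+|\lambda(t)-t|\big)$ is the Skorokhod metric. Here $\lambda$ runs over the increasing bijections of $[0,T]$.
\item $\Lip$ is the set of functions $G:\D\to[0,1]$ that are $1$-Lipschitz for $\dist$.
\end{itemize}

\section{Preliminaries and main results}\label{s.main}

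Throughout, $\mu$ is a probability measure on $\R_+^d$ with mean $\one$ which is not a point mass. We set
$$
\sigma^2:=\int|x-\one|^2d\mu(x)\in(0,\infty],\qquad C(y):=\int(|x|-y)^+d\mu(x).
$$
$\M_\mu$ is the set of laws on $\D$ under which $S$ is a martingale and $S_T$ has law $\mu$.

\subsection{Portfolios}
We use the portfolios of \cite{DS}.

\begin{dfn}
{\rm A \emph{semi-static portfolio} is a pair $(g,\gamma)$ with $g\in L^1(\mu)$ and $\gamma:[0,T]\times\D\to\R^d$ measurable, such that $t\mapsto\gamma_t(S)$ is left continuous and of bounded variation, and $\gamma_t(S)$ depends only on the restriction of $S$ to $[0,t]$. It is \emph{admissible} if $\int\gamma\,dS$ is a super-martingale under every $\Q\in\M_\mu$. The price $V(G)$ is the infimum of $\int g\,d\mu$ over admissible portfolios that satisfy \eqref{e.super}.}
\end{dfn}

The integral is defined by integration by parts. If either $\gamma$ or $S$ is a step function, it is the usual finite sum. By \cite[Theorem 2.9]{DS}, the duality \eqref{e.dual} holds for every bounded, uniformly continuous $G$.

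\begin{dfn}
{\rm A portfolio is \emph{simple} if $t\mapsto\gamma_t(S)$ is a step function for every $S$. Its \emph{number of trades} $n(S)$ is the number of $t\in(0,T)$ with $\gamma_{t+}(S)\ne\gamma_t(S)$. We define $V_N(G)$ as $V(G)$, using only simple portfolios with $n\le N$ on $\D$. We define $V^c(G)$ using all simple admissible portfolios, with $G+c\,n$ in place of $G$ in \eqref{e.super}. Finally,}
$$
\cE_N:=\sup_{G\in\Lip}\big(V_N(G)-V(G)\big),\qquad\cE^c:=\sup_{G\in\Lip}\big(V^c(G)-V(G)\big).
$$
\end{dfn}

\subsection{Main results}
The first result is not asymptotic.

\begin{thm}\label{t.upper}
Let $\sigma<\infty$ and let $G$ be $L$-Lipschitz with $0\le G\le B$. Then, for all $J,M\in\N$ and $c>0$,
\begin{align*}
V_{J+M}(G)&\le V(G)+\frac{2L\sigma}{\sqrt J}+\frac BJ+\frac{LT}{M},\\
V^c(G)&\le V(G)+\tfrac32\,(2L^2\sigma^2c)^{1/3}+2\sqrt{LTc}.
\end{align*}
\end{thm}

The choice $M=\lceil N^{3/4}\rceil$, $J=N-M$ gives \eqref{e.two}.

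\begin{thm}\label{t.sharp}
For every $d$ and $\epsilon>0$ there are a compactly supported $\mu$ and an option $G\in\Lip$ such that
$$
\liminf_{N\to\infty}\sqrt N\,\cE_N\ge(2-\epsilon)\sigma,\qquad
\limsup_{N\to\infty}\sqrt N\,\big(V_N(G)-V(G)\big)\ge(2-\epsilon)\sigma .
$$
\end{thm}

The next result makes no moment assumption.

\begin{thm}\label{t.test}
i. For every $\mu$, $\cE_N=O(N^{-1/2}(\log N)^{3/2})$. Moreover, $\cE_N=O(N^{-1/2})$ if
\begin{equation}\label{e.test}
\int_1^\infty C(y)^{2/3}\,\frac{dy}y<\infty .
\end{equation}
ii. Let $d=1$. Then $\liminf_N\sqrt N\,\cE_N>0$. If \eqref{e.test} fails, then $\sqrt N\,\cE_N\to\infty$.
\end{thm}

\begin{rem}
{\rm Any moment of order $p>1$ implies \eqref{e.test}. A law with $C(y)=(\log y)^{-3/2}$ for large $y$ belongs to $L\log L$ and violates \eqref{e.test}. Bounded uniformly continuous functions are uniform limits of bounded Lipschitz functions. Hence part i also shows that $V_N(G)$ decreases to the right hand side of \eqref{e.dual} for all such $G$ and all $\mu$.}
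\end{rem}

Now let $d=1$ and let $W$ be a Brownian motion started at $1$. We call a stopping time $\tau$ \emph{feasible} if $W_{\cdot\wedge\tau}$ is uniformly integrable and $\mathrm{Law}(W_\tau)\preceq\mu$. Then $\E\tau\le\sigma^2$. In the filtration of $W$, set
$$
\kappa(\mu):=\sup_{\tau\ \mathrm{feasible}}\ \inf_r\ \E\Big[r_\tau+\int_0^\tau r_t^{-2}dt\Big],
$$
where $r$ runs over the positive, adapted, right continuous, non-decreasing processes.

\begin{thm}\label{t.fee}
Let $d=1$ and $\sigma<\infty$. Then
$$
\lim_{c\downarrow0}c^{-1/3}\,\cE^c=\kappa(\mu).
$$
The ratio $\kappa(\mu)/C(1)^{2/3}$ lies between two positive absolute constants. If $\mu$ is a symmetric two point law, then $\kappa(\mu)=\frac32(2\sigma^2)^{1/3}$, so the constant for fees in Theorem \ref{t.upper} is also optimal.
\end{thm}

\section{Proof of the upper bounds}\label{s.upper}

\subsection{Discretization and stopping times}
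Fix $M\in\N$ and set $\delta=T/M$, $\tau_0=0$. At time $\tau_k<T$ the investor chooses a \emph{radius} $a_k\in(0,\infty]$, as a Borel function of $(\tau_l,S_{\tau_l})_{l\le k}$, and sets
$$
\tau_{k+1}:=\delta\big(\lfloor\tau_k/\delta\rfloor+1\big)\wedge\inf\{t>\tau_k:\ |S_t-S_{\tau_k}|>a_k\}.
$$
We call $\tau_{k+1}$ an \emph{exit} if it is not a multiple of $\delta$. A \emph{schedule} is a choice of radii for which the number of exits is bounded on $\D$. Let $\nu$ be the index with $\tau_\nu=T$, and put $\Delta_k=S_{\tau_{k+1}}-S_{\tau_k}$ and $\bar a=\max_{k<\nu}a_k$. Then $|S_t-S_{\tau_k}|\le a_k$ on $[\tau_k,\tau_{k+1})$. By right continuity, $|\Delta_k|\ge a_k$ when $\tau_{k+1}$ is an exit.

A \emph{gain} is a sum $\Gamma=\sum_{k<\nu}h_k\cdot\Delta_k$, where $h_k$ is a Borel function of $(\tau_l,S_{\tau_l})_{l\le k}$. It is the integral of a simple strategy whose number of trades is at most $M-1$ plus the number of exits. For a given schedule, we say that a function $\xi$ \emph{costs at most} $p$ if $\xi\le g(S_T)+\Gamma$ on $\D$ for some gain $\Gamma$ and some $g\in L^1(\mu)$ with $\int g\,d\mu\le p$. Such bounds can be added.

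If $\xi$ is bounded from below, the portfolio is admissible. Indeed, under $\Q\in\M_\mu$ the variable $\Gamma$ is the last value of a martingale transform with a bounded number of steps, and $\Gamma^-$ is integrable. Such a transform is a martingale \cite[Theorem 2]{JS}. This remains true when deterministic times are added to the $\tau_k$.

For a convex $C^1$ function $\varphi$, let $D_\varphi(y,x)=\varphi(y)-\varphi(x)-\nabla\varphi(x)\cdot(y-x)\ge0$. By telescoping,
\begin{equation}\label{e.breg}
\sum_{k<\nu}D_\varphi(S_{\tau_{k+1}},S_{\tau_k})\quad\text{costs at most}\quad\int\varphi\,d\mu-\varphi(\one).
\end{equation}
In particular, $\sum_k|\Delta_k|^2$ costs at most $\sigma^2$.

\subsection{Lifting}

\begin{lem}\label{l.lift}
Let $G$ be $1$-Lipschitz with $0\le G\le B$. For every schedule and every $\epsilon>0$, the function $G-(\bar a\wedge B)-\delta$ costs at most $V(G)+\epsilon$.
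\end{lem}

\begin{proof}
Let $(g,\gamma)$ satisfy \eqref{e.super} with $\int g\,d\mu\le V(G)+\epsilon$, and let $K$ be a bound for $\nu$. If $\tau_k$ is the $i$-th time of the schedule in the cell $(j\delta,(j+1)\delta]$, set
$$
s_k:=j\delta+i\delta/(K+1).
$$
Let $\hat S\in\D$ be the step path that starts at $\one$ and jumps to $S_{\tau_k}$ at time $s_k$, for $k=1,\ldots,\nu$. Then $\hat S_T=S_T$.

The time $s_{k+1}$ is determined by $\tau_0,\ldots,\tau_k$. Since $\gamma$ is left continuous, $h_k:=\gamma_{s_{k+1}}(\hat S)$ depends only on the restriction of $\hat S$ to $[0,s_{k+1})$. Hence $h_k$ is a Borel function of $(\tau_l,S_{\tau_l})_{l\le k}$. Applying \eqref{e.super} to $\hat S$, we obtain
$$
g(S_T)+\sum_{k<\nu}h_k\cdot\Delta_k\ge G(\hat S).
$$
For small $\eta>0$, let $\lambda$ be piecewise linear with $\lambda(0)=0$, $\lambda(s_k)=\tau_k$ for $1\le k<\nu$, $\lambda(s_\nu)=T-\eta$ and $\lambda(T)=T$. Then $|\lambda(t)-t|\le\delta$ for all $t$, and $|\hat S_t-S_{\lambda(t)}|\le\bar a$ for $t<s_\nu$. For $t\ge s_\nu$ this difference tends to zero uniformly as $\eta\downarrow0$, because $S$ is continuous at $T$. Thus $\dist(S,\hat S)\le\bar a+\delta$, and $G(\hat S)\ge G(S)-(\bar a\wedge B)-\delta$.
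\end{proof}

\subsection{Proof of Theorem \ref{t.upper}}
After dividing $G$, $B$ and $c$ by $L$, we may assume that $L=1$. For $\beta>0$ define
\begin{equation}\label{e.radii}
r_j:=\big(B^{-1}+(J-j)\beta\big)^{-1},\qquad j=0,\ldots,J .
\end{equation}
Then $r_J=B$ and $r_{j+1}-r_j=\beta r_jr_{j+1}\le\beta(1+\beta B)r_j^2$. Consequently,
\begin{equation}\label{e.pay}
r_j\le\frac1{J\beta}+\beta(1+\beta B)\sum_{i<j}r_i^2 .
\end{equation}
Use the radius $r_j$ after $j<J$ exits, and the radius $\infty$ after $J$ exits. On a path with $j$ exits we have $\bar a\wedge B\le r_j$ and $\sum_{i<j}r_i^2\le\sum_k|\Delta_k|^2$. Hence $\bar a\wedge B$ costs at most $(J\beta)^{-1}+\beta(1+\beta B)\sigma^2$. For $\beta=1/(\sigma\sqrt J)$ this equals $2\sigma/\sqrt J+B/J$. Lemma \ref{l.lift} now gives the first inequality.

For the second, use a constant radius $r$ until $K$ exits have occurred, and then the radius $\infty$. On a path with $j$ exits,
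$$
(\bar a\wedge B)+cj\le r+(c+B/K)\,r^{-2}\sum_k|\Delta_k|^2 .
$$
Letting $K\to\infty$, we get $V^c(G)\le V(G)+r+c\sigma^2r^{-2}+T/M+c(M-1)$. It remains to choose $r=(2\sigma^2c)^{1/3}$ and $M=\lceil\sqrt{T/c}\,\rceil$. \qed

\subsection{Proof of Theorem \ref{t.test}, part i}
We give each dyadic range of prices its own budget of trades.

\emph{Step 1.} Let $A_0=\{|x|<4\}$ and $A_i=\{2^{i+1}\le|x|<2^{i+2}\}$ for $i\ge1$. Set $C_0=C(0)\ge1$ and $C_i=C(2^i)$. Define $\varphi_i(x)=\psi_i(|x|)$, where
$$
\psi_0(s)=s^2\ \text{ for } s\le5,\qquad\psi_i(s)=((s-2^i)^+)^2\ \text{ for } s\le6\cdot2^i,\ i\ge1,
$$
and each $\psi_i$ is continued as an affine function with the same slope. Then $\varphi_i$ is convex and $\int\varphi_i\,d\mu\le10\cdot2^iC_i$. Within distance one of $A_i$, the Hessian of $\varphi_i$ is at least $2/3$ times the identity. Therefore,
\begin{equation}\label{e.curv}
D_{\varphi_i}(y,x)\ge r^2/3\qquad\text{if } x\in A_i,\ r\le1\text{ and }|y-x|\ge r .
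\end{equation}

For any schedule, let $I_i$ be the indicator that some $S_{\tau_k}$ lies in $A_i$. We claim that $I_i$ costs at most $10\cdot2^{-i}C_i$. This is clear for $i=0$. For $i\ge1$ we have $\varphi_i\ge4^i$ on $A_i$. If $k$ is the first index with $S_{\tau_k}\in A_i$, then by convexity
$$
4^i\le\varphi_i(S_T)-\nabla\varphi_i(S_{\tau_k})\cdot(S_T-S_{\tau_k}).
$$
The last term is a gain and $\varphi_i\ge0$, so the claim follows.

\emph{Step 2.} Take integers $J_i\ge0$ with $\sum_iJ_i\le J$. For $J_i\ge1$, let $r^i_j$ be given by \eqref{e.radii} with $B=1$, with $J_i$ in place of $J$, and with $\beta_i=2^{-i}J_i^{-1/2}\le1$. Suppose that $S_{\tau_k}\in A_i$ and that $j$ earlier steps started in $A_i$ and ended with an exit. We use the radius $r^i_j$ if $j<J_i$, and $\infty$ otherwise. There are at most $J$ exits. By \eqref{e.pay} and \eqref{e.curv},
$$
\bar a\wedge1\le\sum_{i:J_i=0}I_i+\sum_{i:J_i\ge1}\Big(\frac{I_i}{J_i\beta_i}+6\beta_i\sum_kD_{\varphi_i}(S_{\tau_{k+1}},S_{\tau_k})\Big).
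$$
The hedges of these terms can be summed, since only finitely many $\varphi_i$ are non-zero on a bounded set. Step 1, \eqref{e.breg} and Lemma \ref{l.lift} yield
$$
\cE_{J+M}\le\frac TM+\sum_{i:J_i=0}10\cdot2^{-i}C_i+\sum_{i:J_i\ge1}\frac{70\,C_i}{\sqrt{J_i}} .
$$

\emph{Step 3.} Let $M=J$. For the first assertion, put $m=\lceil\log_2J\rceil$, and take $J_i=\lfloor J/m\rfloor$ for $i<m$ and $J_i=0$ otherwise. For the second, note that \eqref{e.test} is equivalent to $\Sigma:=\sum_iC_i^{2/3}<\infty$. Take $J_i=\lfloor JC_i^{2/3}/\Sigma\rfloor$. Whether or not $J_i$ vanishes, the $i$-th term above is at most $100\,C_i^{2/3}\sqrt{\Sigma/J}$. Hence $\cE_{2J}\le T/J+100\,\Sigma^{3/2}/\sqrt J$. \qed

\section{Proof of the lower bounds}\label{s.lower}
In this section and the next, $d=1$. Theorem \ref{t.sharp} for $d>1$ follows from this case by taking the other marginals to be $\delta_1$ and restricting to paths whose other components are constant.

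\subsection{An option on oscillations}
For $m\in\N$, set
$$
O_m(S):=\sup\ \min\Big\{1,\ s_1-\tfrac T2,\ \tfrac12|S_{t_1}-S_{s_1}|,\ \ldots,\ \tfrac12|S_{t_m}-S_{s_m}|\Big\},
$$
where the supremum is over $T/2\le s_1<t_1\le s_2<\cdots\le s_m<t_m\le T$. We call the pairs $(s_i,t_i)$ \emph{swings}.

\begin{lem}\label{l.osc}
$O_m\in\Lip$ and $V(O_m)\to0$. If $\mu$ has bounded support, there are constants $p_m\to0$ such that $\E_\Q[O_m\,|\,\cF_{T/2}]\le p_m$ for all $\Q\in\M_\mu$.
\end{lem}

\begin{proof}
The Lipschitz property follows by applying the time change in the definition of $\dist$ to the times $s_i,t_i$.

Fix $\eta,R>0$. If $O_m>\eta$ and $\sup_t S_t\le R$, then each of $m$ swings crosses one of the intervals $[i\eta,(i+1)\eta]$, $0\le i\le R/\eta$. Since $S$ is a positive martingale, Doob's inequality bounds the conditional expected number of upcrossings of each interval by $R/\eta$. Thus
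$$
\Q\big(O_m>\eta,\ \textstyle\sup_tS_t\le R\ \big|\ \cF_{T/2}\big)\le(R/\eta+1)(2R/\eta+1)/m .
$$
Also $\Q(\sup_tS_t>R)\le1/R$, and this probability is zero if $\mu$ is carried by $(0,R]$. Both claims follow, the first by \eqref{e.dual}.
\end{proof}

\subsection{Construction of the price path}
Here $W$ is a Brownian motion whose initial value $W_0$ has mean one and takes finitely many positive values. Feasible stopping times are defined as before, and may also depend on a random variable that is independent of $W$. Fix $t_0\in(0,T/2]$. Let $\D_0$ be the set of paths in $\D$ that equal $1$ before $t_0$ and equal one of the values of $W_0$ on $[t_0,3T/4]$. We use the convention $\infty^{-2}=0$.

\begin{lem}\label{l.key}
Let $m\in\N$, $c\ge0$, $0<h\le1$ and $0<b\le1\wedge(T/4)$. Suppose that a simple portfolio satisfies
\begin{equation}\label{e.hyp}
g(S_T)+\int_0^T\gamma\,dS\ge O_m(S)\wedge b+c\,n(S),\qquad\forall\ S\in\D_0 .
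\end{equation}
Then there is a right continuous, non-decreasing process $r$ with values in $(0,\infty]$, adapted to the filtration of $W$, such that for every feasible $\tau$,
\begin{equation}\label{e.key}
\int g\,d\mu\ge\E\Big[r_\tau\wedge b+c\int_0^\tau r_t^{-2}dt\Big]-2h-c .
\end{equation}
If $n\le N$ on $\D_0$, then in addition
\begin{equation}\label{e.budget}
\E\int_0^\infty r_t^{-2}dt\le N+1,\qquad\E\int_0^\zeta(W_t-a)\,r_t^{-2}dt\le5(N+1).
\end{equation}
In the last inequality $W_0=1$, $a\in(0,1)$, and $\zeta$ is the hitting time of $a$.
\end{lem}

\begin{proof}
\emph{Step 1.} Fix times $3T/4<t_1<t_2<\cdots<T$. A \emph{history} is a finite sequence $\mathbf x=(x_0,\ldots,x_l)$ of positive numbers, where $x_0$ is a value of $W_0$. It defines the step path in $\D_0$ that jumps to $x_i$ at time $t_i$, for $0\le i\le l$. Let $H(\mathbf x)$ be the value of $\gamma_{t_{l+1}}$ on this path. By left continuity, $H(\mathbf x)$ is the position held over the next jump, whatever that jump is.

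Call $y$ \emph{free} for $\mathbf x$ if $y>0$ and $H(\mathbf x,y)=H(\mathbf x)$. If $y$ is free, appending the \emph{loop} $(y,x_l)$ to $\mathbf x$ changes neither the last price nor the integral of $\gamma$. If $y>0$ is not free, appending $y$ forces a trade in $[t_{l+1},t_{l+2})$.

We work on the lattice $x_0+h\mathbb Z$. Let $I(\mathbf x)$ be the largest set of consecutive lattice points that contains $x_l$ and whose other points are all free.

\emph{Step 2.} We keep a \emph{score} $\rho\in h\mathbb Z$, initially zero. We describe how a history with last price $x$ is \emph{probed}. Start with $U=\{x\}$ and a counter equal to zero. Repeat the following operation for as long as the current history and score satisfy
\begin{equation}\label{e.while}
\rho+h\le b\qquad\text{and}\qquad\mathrm{diam}\,I(\mathbf x)\ge2(\rho+h).
\end{equation}
The set $U$ is a lattice interval containing $x$, of diameter less than $2(\rho+h)$. So $I(\mathbf x)$ contains a point $y\notin U$ adjacent to $U$. Append the loop $(y,x)$ and add $y$ to $U$. If now $\mathrm{diam}\,U=2(\rho+h)$, the path has made a swing of this size since $U$ was last equal to $\{x\}$. In that case reset $U$ to $\{x\}$ and increase the counter by one. When the counter reaches $m$, reset it to zero and increase $\rho$ by $h$.

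Probing ends after finitely many loops and contributes nothing to the integral. Every continuation of the resulting history satisfies $O_m\wedge b\ge\rho$.

\emph{Step 3.} We define rounds $[u_k,u_{k+1})$, starting with $u_0=0$ and the history $(W_0)$. At time $u_k$ the last price is $W_{u_k}$, and we probe the history.

If the probing ends with $\rho+h>b$, set $u_{k+1}=\infty$ and $r_t=\infty$ for $t\ge u_k$. Otherwise $\mathrm{diam}\,I(\mathbf x)<2(\rho+h)$. Then let $u_{k+1}$ be the first time after $u_k$ at which $W$ hits one of the two lattice points adjacent to $I(\mathbf x)$, and set $r_t=\rho+2h$ on $[u_k,u_{k+1})$. The two points are less than $2r_{u_k}$ apart. Hence
\begin{equation}\label{e.round}
\E[u_{k+1}-u_k\,|\,\cF_{u_k}]\le r_{u_k}^2,\qquad|W_t-W_{u_k}|\le2r_{u_k}\le4\ \text{ on }[u_k,u_{k+1}] .
\end{equation}
If $W_{u_{k+1}}>0$, append it to the history. This forces a trade, and the next round begins. If $W_{u_{k+1}}\le0$, set $r_t=\infty$ for $t\ge u_{k+1}$ and stop. Times $u_k$ that are not defined in this way are infinite.

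Suppose that $n\le N$. A round with $r_{u_k}<\infty$ is preceded by $k$ trades, so $k\le N$. By \eqref{e.round}, each such round contributes at most $1$ to the first expectation in \eqref{e.budget}. Its contribution to the second is at most
$$
\E\big[(W_{u_k\wedge\zeta}-a+4)\chi_{\{u_k<\infty\}}\big]\le5,
$$
because $W_{\cdot\wedge\zeta}-a$ is a non-negative martingale. This proves \eqref{e.budget}.

\emph{Step 4.} Let $\tau$ be feasible. By Strassen's theorem \cite{St}, an extension of the probability space carries a random variable $X$ with law $\mu$ and $\E[X|\cF_\tau]=W_\tau$. In particular, $W>0$ on $[0,\tau]$.

Fix $K\in\N$ and put $\tau'=\tau\wedge u_K$. In the round $k$ with $u_k\le\tau'<u_{k+1}$, take the history as it stands after the probing, and append $X$. This defines a random path $S\in\D_0$ with
$$
S_T=X,\qquad O_m(S)\wedge b\ge r_{\tau'}\wedge b-2h,\qquad n(S)\ge\#\{k\ge1:u_k\le\tau'\}.
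$$
Before the last jump only finitely many histories occur, so the positions held over the jumps are bounded. The jump at $t_0$ has mean zero, and the loops earn nothing. The jump that ends round $k$ is made with an $\cF_{u_k}$-measurable position $H_k$. Its expected contribution to the integral is
$$
\E\big[H_k\,\chi_{\{u_k\le\tau'\}}\,(W_{u_{k+1}\wedge\tau'}-W_{u_k})\big]=0 .
$$
Thus $\E\int\gamma\,dS=0$. Moreover, \eqref{e.round} gives
$$
\E\int_0^{\tau'}r_t^{-2}dt\le\sum_{k\ge0}\P(u_k\le\tau')\le1+\E\,n(S).
$$
Taking expectations in \eqref{e.hyp} yields \eqref{e.key} with $\tau'$ in place of $\tau$. Since $W$ moves by at least $h$ in each completed round, $u_K\to\infty$. We conclude by monotone convergence.
\end{proof}

Take $W_0=1$, $c=0$, $b=1\wedge(T/4)$ and $h=1/N$. Choose $m$ with $V(O_m)\le1/N$, and a portfolio whose price is within $1/N$ of $V_N(O_m)$. We obtain, for each $N$, a process $r=r^N$ that satisfies \eqref{e.budget} and
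\begin{equation}\label{e.gap}
\E[r_\tau\wedge b]\le\cE_N+4/N\qquad\text{for every feasible }\tau .
\end{equation}

\subsection{Proof of Theorem \ref{t.sharp}}
\emph{Step 1.} Fix a small $s>0$. Let $\xi$ be independent of $W$, with density
$$
f(t)=2s^4(s^2+t)^{-3},\qquad t>0 .
$$
Then $\E\xi=s^2$. Let $\zeta$ be the first time that $|W-W_0|=1/2$, and set $\tau=\xi\wedge\zeta$. We take $\mu$ to be the law of $1+(W_\tau-W_0)\pm s^2$, with an independent fair sign. It has compact support in $\R_+$, and $\sigma^2\le s^2+s^4$. The time $\tau$ is feasible whenever $W_0=1\pm v$, with a fair sign and $0\le v\le s^2$.

Consider a sequence $N\to\infty$, with such initial values, numbers $b=b_N$ satisfying $b_N\sqrt N\to\infty$, and processes $r$ adapted to $W$ that satisfy the first bound in \eqref{e.budget}. We claim that
\begin{equation}\label{e.holder}
\liminf\sqrt N\,\E[r_\tau\wedge b]\ge\Lambda:=\Big(\E\int_0^\zeta f(t)^{2/3}dt\Big)^{3/2}.
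\end{equation}
We may assume that $\sqrt N\,\E[r_\tau\wedge b]$ is bounded. By independence,
$$
\E[r_\tau\wedge b]\ge\E\int_0^\zeta f(t)\,(r_t\wedge b)\,dt .
$$
Therefore $\int f(t)\,\P(t<\zeta,\,r_t>b)\,dt\to0$. As $f^{2/3}$ is integrable, the same holds with $f^{2/3}$ in place of $f$. H\"older's inequality, applied to $f^{2/3}=(fr)^{2/3}(r^{-2})^{1/3}$, gives
$$
\E\int_0^\zeta f(t)^{2/3}\chi_{\{r_t\le b\}}dt\le\big(\E[r_\tau\wedge b]\big)^{2/3}(N+1)^{1/3}.
$$
This proves \eqref{e.holder}. Finally,
$$
\Lambda=2s\Big(\E\int_0^{\zeta/s^2}(1+t)^{-2}dt\Big)^{3/2},
$$
so $\liminf_{s\downarrow0}\Lambda/\sigma\ge2$. Together with \eqref{e.gap}, this proves the first assertion.

\emph{Step 2.} We now construct one option that works for infinitely many $N$. The function
$$
A(S):=\sup_{t\le T/2}\min\{|S_t-1|,\ T/2-t\}
$$
is $1$-Lipschitz and $\cF_{T/2}$-measurable. Fix $\eta\in(0,1)$, assume $s^2\le T/2$, and set
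$$
v_j=4^{-j}s^2,\qquad b_j=\eta v_j,\qquad N_j=\lceil b_j^{-3}\rceil,\qquad\phi_j(y)=(1-2|y-v_j|/v_j)^+ .
$$
The functions $\phi_j$, $j\ge1$, have disjoint supports. By Lemma \ref{l.osc}, choose $m_j$ with $p_{m_j}\le1/N_j$. Define
$$
F(S):=\sum_{j\ge1}\phi_j(A(S))\,\big(O_{m_j}(S)\wedge b_j-p_{m_j}\big).
$$
The last factor is $1$-Lipschitz and bounded in absolute value by $b_j$, while $b_j\phi_j$ is $2\eta$-Lipschitz. Since the supports are disjoint, $F$ is $(1+2\eta)$-Lipschitz and $|F|\le b_1$. Hence $G:=(F+b_1)/(1+2\eta)$ belongs to $\Lip$. Conditioning on $\cF_{T/2}$ shows that $\E_\Q[F]\le0$ for all $\Q\in\M_\mu$. So $V(F)\le0$ by \eqref{e.dual}.

Apply Lemma \ref{l.key} with $W_0=1\pm v_j$, $t_0=T/2-v_j$, $b=b_j$, $h=1/N_j$ and $c=0$. On $\D_0$ we have $A=v_j$, and so $F=O_{m_j}\wedge b_j-p_{m_j}$. Thus
$$
V_{N_j}(F)\ge\E[r_\tau\wedge b_j]-4/N_j
$$
for some $r$ that satisfies the first bound in \eqref{e.budget} with $N=N_j$. By \eqref{e.holder},
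$$
\liminf_{j\to\infty}\sqrt{N_j}\,\big(V_{N_j}(G)-V(G)\big)\ge\Lambda/(1+2\eta).
$$
Taking $s$ and $\eta$ small completes the proof. \qed

\subsection{Proof of Theorem \ref{t.test} completed}
\emph{Step 1.} Let $W_0=1$. For $a\in(0,1)$, put $x_j=a+2^j(1-a)\le2^j$. Choose $a$ so close to $1$ that $\vartheta:=\int(a-x)^+d\mu>0$ and $C(x_2)>0$. Let $\zeta$ and $\theta_j$ be the hitting times of $a$ and $x_j$.

Fix $J\ge2$. Set $w_j=\vartheta\,C(x_{j+1})$ for $0\le j<J$, and $w_j=0$ for $j\ge J$. Let $Z\in\{0,\ldots,J\}$ be independent of $W$, with $\P(Z>j)=w_j$. We claim that $\tau=\zeta\wedge\theta_Z$ is feasible. The stopped process is bounded, so it suffices to compare put or call prices at each strike $y$. For $y\le a$ the put price of $W_\tau$ is zero. For $a<y\le1$,
$$
\E(y-W_\tau)^+\le w_0\le\vartheta\le\int(y-x)^+d\mu .
$$
For $x_j\le y<x_{j+1}$,
$$
\E(W_\tau-y)^+\le\E\big[(W_\tau-a)\chi_{\{Z>j\}}\big]=(1-a)w_j\le C(y).
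$$

\emph{Step 2.} Let $r=r^N$ be as in \eqref{e.gap}. For $j\ge1$, define $E_j=\{\theta_j<\zeta\}$ and
$$
Y_j=\chi_{E_j}\int_{\theta_{j-1}}^{\theta_j}(W_t-a)\,dt,\qquad\alpha_j=\E[(r_{\theta_j}\wedge b)\chi_{E_j}],\qquad\beta_j=\E[Y_j\,r_{\theta_j}^{-2}].
$$
Since $r$ is non-decreasing, \eqref{e.budget} gives $\sum_j\beta_j\le5(N+1)$. The events $E_j\setminus E_{j+1}$ are disjoint. On $E_j$, the event $E_{j+1}$ has conditional probability $1/2$ at time $\theta_j$. On $(E_j\setminus E_{j+1})\cap\{Z>j\}$ we have $\tau\ge\theta_j$. Therefore,
\begin{equation}\label{e.ladder}
\tfrac12\sum_{j\ge1}w_j\alpha_j\le\E[r_\tau\wedge b]\le\cE_N+4/N .
\end{equation}

We have $\P(E_{j-1})=2^{1-j}$, with $E_0$ the whole space. By the strong Markov property and Brownian scaling, $\E\,Y_j^{1/3}$ is therefore a constant $y_0>0$ that does not depend on $j$. By part i, $\cE_N\to0$. So if $w_j>0$, then \eqref{e.ladder} shows that $\P(E_j,\,r_{\theta_j}>b)\to0$ as $N\to\infty$. For these $j$, H\"older's inequality gives
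$$
y_0-o(1)=\E\big[Y_j^{1/3}\chi_{\{r_{\theta_j}\le b\}}\big]\le\beta_j^{1/3}\alpha_j^{2/3}.
$$
Multiply by $w_j^{2/3}$, sum over $j$, and use H\"older's inequality once more together with \eqref{e.ladder}. The result is
$$
\liminf_{N\to\infty}\sqrt N\,\cE_N\ge\frac1{2\sqrt5}\Big(y_0\sum_{j=1}^{J-1}w_j^{2/3}\Big)^{3/2}.
$$
The right hand side is positive, since $w_1>0$. As $w_j\ge\vartheta\,C(2^{j+1})$ for $j<J$, it tends to infinity with $J$ when \eqref{e.test} fails. \qed

\section{Small fees: proof of Theorem \ref{t.fee}}\label{s.fee}

\subsection{The lower bound}
Apply Lemma \ref{l.key} with $W_0=1$ and $b=1\wedge(T/4)$ to portfolios that are nearly optimal for $V^c(O_m)$. Let $m\to\infty$ and $h\downarrow0$. For every feasible $\tau$, we obtain
$$
\cE^c+c\ge\inf_r\E\Big[r_\tau\wedge b+c\int_0^\tau r_t^{-2}dt\Big]\ge\inf_r\E\Big[r_\tau+c\int_0^\tau r_t^{-2}dt\Big]-\frac{c\sigma^2}{b^2}.
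$$
The second inequality follows on replacing $r$ by $r\wedge b$. After rescaling $r$ by $c^{1/3}$, we arrive at
$$
\cE^c\ge c^{1/3}\kappa(\mu)-c(1+\sigma^2/b^2).
$$

\subsection{The upper bound}
Fix $0<\rho_0<\rho_1$, $\eta>0$, $K\ge2$ and $\epsilon>0$. Let $q$ be the convex $C^1$ function that equals $z^2$ for $|z|\le2\eta$ and is affine on each side of this interval. Then $|q'|\le4\eta$.

For $x\in\R^K$ put $x_0=1$. Let $\cR$ be the convex set of sequences
$$
\rho_0\le\hat r_0\le\cdots\le\hat r_{K-1}\le\rho_1,
$$
where $\hat r_k$ is a continuous function of $(x_0,\ldots,x_k)$. Define
$$
Y_{\hat r}(x):=\hat r_{K-1}+\sum_{k<K}\frac{q(x_{k+1}-x_k)}{\hat r_k^2},\qquad\kappa':=\kappa(\mu)+\rho_0+\frac{\sigma^2}{\rho_1^2}+\frac{16\eta\sigma}{\rho_0^2}.
$$

\emph{Step 1.} We claim that $\inf_{\hat r\in\cR}\E_P[Y_{\hat r}]\le\kappa'$ for every law $P$ under which $(x_k)$ is a martingale and $x_K$ has law $\mu$.

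Apply the Az\'ema--Yor embedding \cite{AY} successively to the transition kernels of $P$. This gives Brownian stopping times $0=u_0\le\cdots\le u_K=\tau$ with $\E\tau=\sigma^2$, such that $x_k=W_{u_k}$ has joint law $P$. Moreover, $\cF_{u_k}$ and $x$ are conditionally independent given $(x_0,\ldots,x_k)$. The time $\tau$ is feasible.

Let $r$ be as in the definition of $\kappa(\mu)$. Truncating $r$ to $[\rho_0,\rho_1]$ increases $\E[r_\tau+\int_0^\tau r^{-2}dt]$ by at most $\rho_0+\sigma^2/\rho_1^2$. So we assume that $r$ takes values in this interval. Define $A$ by $A_0=0$ and
$$
dA_t=\chi_{\{|W_t-W_{u_k}|<2\eta\}}\,dt\qquad\text{on }[u_k,u_{k+1}].
$$
By It\^o's formula, $q(W_t-W_{u_k})-(A_t-A_{u_k})$ is a martingale on this interval. Using also Fubini's theorem,
$$
\E\sum_k\frac{q(x_{k+1}-x_k)}{r_{u_k}^2}=\E\int_0^\tau r_t^{-2}dA_t+\E\sum_k\int_{(u_k,u_{k+1}]}(A_{u_{k+1}}-A_t)\,d(-r_t^{-2}).
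$$
The first term on the right is at most $\E\int_0^\tau r_t^{-2}dt$. To bound the second, let $W^*=\sup_{t\le\tau}|W_t-1|$. For any stopping time $\theta$, on $\{u_k<\theta\le u_{k+1}\}$,
$$
\E[A_{u_{k+1}}-A_\theta\,|\,\cF_\theta]=\E[q(W_{u_{k+1}}-W_{u_k})-q(W_\theta-W_{u_k})\,|\,\cF_\theta]\le8\eta\,\E[W^*|\cF_\theta].
$$
The process $-r^{-2}$ is adapted and non-decreasing, with total variation at most $\rho_0^{-2}$. By optional projection and Doob's inequality, the second term is at most $8\eta\rho_0^{-2}\,\E W^*\le16\eta\sigma\rho_0^{-2}$.

Now set $\hat r_k=\E[r_{u_k}|x]$. This sequence is non-decreasing, and $\hat r_k$ depends only on $(x_0,\ldots,x_k)$ by conditional independence. Jensen's inequality yields
$$
\E_P[Y_{\hat r}]\le\E\Big[r_\tau+\int_0^\tau r_t^{-2}dt\Big]+16\eta\sigma\rho_0^{-2}.
$$
Finally, approximate each $\hat r_k$, $P$-almost surely, by continuous functions with values in $[\rho_0,\rho_1]$, and take running maxima in $k$. The claim follows by dominated convergence.

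\emph{Step 2.} Let $\pi=(\hat r,g,H)$, where $\hat r\in\cR$, and $g(x_K)$ and $H_k(x_0,\ldots,x_k)$ are bounded continuous functions. For a law $P$ on $\R^K$ with finite second moment, set
$$
\Phi(\pi,P):=\int g\,d\mu+\E_P\Big[Y_{\hat r}-g(x_K)-\sum_{k<K}H_k\,(x_{k+1}-x_k)-\epsilon\sum_{k\le K}(x_k-1)^2\Big].
$$
$\Phi$ is convex in $\pi$ and affine in $P$. The integrand is continuous and tends to $-\infty$ quadratically, so the sets $\{P:\Phi(\pi,P)\ge\kappa'+\epsilon\}$ are weakly compact.

These sets have empty intersection. Indeed, $\inf_\pi\Phi(\pi,P)=-\infty$ unless $P$ is a martingale law with terminal law $\mu$, and in that case Step 1 applies. Hence finitely many of them, given by $\pi_1,\ldots,\pi_l$, have empty intersection. By separation in $\R^l$, some convex combination $\pi$ of the $\pi_i$ satisfies $\Phi(\pi,P)\le\kappa'+\epsilon$ for all $P$. We take $P$ to be a point mass and add a constant to $g$. This gives $\int g\,d\mu=\kappa'+\epsilon$ and
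\begin{equation}\label{e.discrete}
Y_{\hat r}(x)\le g(x_K)+\sum_{k<K}H_k\,(x_{k+1}-x_k)+\epsilon\sum_{k\le K}(x_k-1)^2,\qquad\forall\ x\in\R^K .
\end{equation}

\emph{Step 3.} Let $c$ be so small that $c^{1/3}\rho_1\le\eta$, and put $M=\lceil\sqrt{T/c}\,\rceil$. We build a schedule and mark some of its times. The zeroth mark is $0$, and $x_k$ denotes the price at the $k$-th mark. For $k\le K-2$, the radius used after the $k$-th mark is $c^{1/3}\hat r_k(x_0,\ldots,x_k)$. The next mark is the first later time of the schedule at which $|S-x_k|\ge\eta$, or $T$ if there is none. After mark $K-1$ the radius is $c^{1/3}\rho_1$, and mark $K$ is $T$. As an exception to these rules, the radius is $\infty$ once $K'$ exits have occurred.

Gains along the marks are gains for the schedule. Also,
$$
(x_k-1)^2\le(x_K-1)^2-2(x_k-1)(x_K-x_k).
$$
So \eqref{e.discrete} shows that $Y_{\hat r}(x)$ costs at most $\kappa'+\epsilon+\epsilon K\sigma^2$.

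Let $n_k$ be the number of exits after mark $k$, up to and including mark $k+1$. Let $k\le K-2$. Each step between these marks starts within $\eta$ of $x_k$, and its radius, when finite, is at most $\eta$. For $\varphi=q(\cdot-x_k)$, each exit therefore has $D_\varphi\ge c^{2/3}\hat r_k^2$. Telescoping as in \eqref{e.breg}, we see that $c\,n_k$ is at most $c^{1/3}q(x_{k+1}-x_k)/\hat r_k^2$ plus a gain. Further, $c\,n_{K-1}\le c^{1/3}\rho_1^{-2}\sum_l|\Delta_l|^2$.

If mark $K-1$ occurs before $T$, then $\sum_k(x_{k+1}-x_k)^2\ge(K-1)\eta^2$. If $K'$ exits occur, then $\sum_l|\Delta_l|^2\ge K'c^{2/3}\rho_0^2$. Therefore,
$$
\bar a\wedge1\le c^{1/3}\hat r_{K-1}+\frac{c^{1/3}\rho_1}{(K-1)\eta^2}\sum_k(x_{k+1}-x_k)^2+\frac{\sum_l|\Delta_l|^2}{K'c^{2/3}\rho_0^2}.
$$
Each of the two sums of squares costs at most $\sigma^2$. We add these estimates, apply Lemma \ref{l.lift}, and let $K'\to\infty$ to obtain
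$$
\cE^c\le c^{1/3}\Big(\kappa'+\epsilon+\epsilon K\sigma^2+\frac{\sigma^2}{\rho_1^2}+\frac{\rho_1\sigma^2}{(K-1)\eta^2}\Big)+2\sqrt{Tc}.
$$
Divide by $c^{1/3}$ and let $c\downarrow0$. Then let $\epsilon\downarrow0$, $K\to\infty$, $\eta\downarrow0$, $\rho_0\downarrow0$ and $\rho_1\to\infty$, in this order. This proves that $\limsup_{c\downarrow0}c^{-1/3}\cE^c\le\kappa(\mu)$.

\subsection{Estimates of $\kappa(\mu)$}
Suppose that $\frac12(\delta_{1-v}+\delta_{1+v})\preceq\mu$. The exit time $\tau$ from $(1-v,1+v)$ is then feasible. Given $r$ and $\rho>0$, put $\theta=\inf\{t:r_t>\rho\}$ and $p_\rho=\P(\theta<\tau)$. The expected remaining time never exceeds $v^2=\E\tau$, so $\E[\tau\wedge\theta]\ge v^2(1-p_\rho)$. Writing $r_\tau$ and $r_t^{-2}$ as integrals over $\rho$, we find
\begin{align*}
\E\Big[r_\tau+\int_0^\tau r_t^{-2}dt\Big]&\ge\int_0^\infty\Big(p_\rho+\frac{2v^2}{\rho^3}(1-p_\rho)\Big)d\rho\\
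&\ge\int_0^\infty\min\Big\{1,\frac{2v^2}{\rho^3}\Big\}d\rho=\tfrac32(2v^2)^{1/3}.
\end{align*}
For a symmetric two point law we may take $v=\sigma$, and a constant $r$ gives the matching upper bound. For any $\mu$ we may take $v=C(1)$, because the slopes of $C$ lie in $[-1,0]$.

For the remaining bound, use $r_t=(\epsilon+t)^{1/3}$ and let $\epsilon\downarrow0$. This gives $\kappa(\mu)\le4\sup_\tau\E\tau^{1/3}$. By the Burkholder--Davis--Gundy inequality, $\E\tau^{1/3}$ is at most an absolute constant times $\E(W^*)^{2/3}$. Doob's inequality gives $\P(W^*>y)\le2C(1)/y$, and so $\E(W^*)^{2/3}\le3(2C(1))^{2/3}$. The proof of Theorem \ref{t.fee} is complete. \qed

\section{Extensions}\label{s.ext}

\subsection{Several maturities}
Suppose, as in \cite[Section 5]{DS}, that options are traded at maturities $T_1<\cdots<T_l=T$, with marginals $\mu_1\preceq\cdots\preceq\mu_l=\mu$. Add the maturities to the time grid of the schedule, and place the times $s_k$ of Lemma \ref{l.lift} inside the new cells. Then $\hat S_{T_i}=S_{T_i}$ and $\hat S$ does not jump at any $T_i$. So the proof of that lemma applies unchanged, and the later estimates of Section \ref{s.upper} use only options with maturity $T$. Theorem \ref{t.upper} and part i of Theorem \ref{t.test} therefore hold in this market, with $l-1$ additional trades or fees.

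\subsection{Limits of the results}
A bound on $G$ is necessary for $V_N$. Let $d=1$ and $G=\sup_tS_t$. Given a portfolio with at most $N$ trades, choose a history along which $H$ changes the largest possible number of times. Every $y>0$ is free for this history. A loop to $y$ leaves the value of the portfolio unchanged and makes $G$ arbitrarily large. Hence $V_N(G)=\infty$.

We have not identified the limit of $\sqrt N\,\cE_N$ for each individual $\mu$. Also, part ii of Theorem \ref{t.test} and Theorem \ref{t.fee} are proved only for one stock.

\end{document}
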